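\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Exam}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\title{A Markov--Krein Correspondence for the Principal Submatrices of Rotationally Invariant Non-Hermitian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
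Consider complex random matrices of size $N$ that are invariant under unitary conjugation, bounded in norm and convergent in $*$-moments. No normality, density or regularity of the limit is assumed. For $k/N\to t\in(0,1)$, we prove that the difference of the eigenvalue counting measures of the principal submatrices of sizes $k$ and $k-1$ converges in probability, against $C^2$ functions and without normalization, to the Schwartz distribution $-\frac1{4\pi}\Delta\log(|g_t|^2+v_t^2)$. Here $g_t$ is the Cauchy transform of the limiting eigenvalue distribution, and $v_t$ measures the density of singular values at zero. The term $v_t$ vanishes almost everywhere, leaving the classical Markov--Krein correspondence, exactly when the limit operator is an affine image of a self-adjoint one. The convergence can fail for $k=N$. The main step shows that the values of a diagonal resolvent entry converge, in measure in the spectral parameters, to independent complex Student variables.
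\end{abstract}

\section{Introduction}

The Markov--Krein correspondence
\begin{equation}\label{MK}
\int_\R\frac{d\m(x)}{z-x}=\exp\left[-\int_\R\log(z-x)\,d\tau(x)\right],\qquad z\in\C\setminus\R,
\end{equation}
pairs a compactly supported probability measure $\m$ with a Schwartz distribution $\tau$, its Rayleigh distribution \cite{Ker2}. Kerov \cite{Ker1} and Bufetov \cite{Buf} found that it describes the difference between the spectrum of a Wigner or Wishart matrix and that of its principal submatrix. Fujie and Hasebe \cite{FH} proved the same for unitarily invariant Hermitian matrices under moment assumptions, as conjectured by Goel and Yao. Later extensions \cite{ACG,CDG,FH2} treat traces of polynomials in several matrices.

These results do not reach the eigenvalues of a non-Hermitian matrix. Such eigenvalues do not interlace, and they do not depend continuously on the $*$-moments. The work on non-Hermitian submatrices closest to ours is as follows. Free compressions of $R$-diagonal operators are computed in \cite{COR,Kar}. Shah \cite{Shah} bounds the least singular value of a random compression of an arbitrary matrix. Cipolloni, Erd\H{o}s and Kolupaiev \cite{CEK} prove a joint central limit theorem for the principal submatrices of a matrix with i.i.d.\ entries.

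In this paper we find the non-Hermitian form of \eqref{MK} and prove the corresponding concentration theorem. Let $a$ be an element of a von Neumann algebra $\mathcal A$ with a faithful normal tracial state $\varphi$. We assume the following.
\begin{enumerate}
\item[(A)] The law of the $N\times N$ complex random matrix $X_N$ is invariant under unitary conjugation, $\PP[\|X_N\|\le K]\to1$ for some $K$, and $N^{-1}\Tr P(X_N,X_N^*)\to\varphi(P(a,a^*))$ in probability for every noncommutative polynomial $P$. The integers $k=k_N$ satisfy $k/N\to t\in(0,1)$.
\end{enumerate}
Let $X_N^{(k)}$ be the upper left $k\times k$ submatrix, with eigenvalues $\lambda_i^{(k)}$, and put
\[
\widehat\tau_N=\sum_{i=1}^{k}\delta_{\lambda_i^{(k)}}-\sum_{j=1}^{k-1}\delta_{\lambda_j^{(k-1)}}.
\]

To describe the limit, take a projection $p_t$ of trace $t$, free from $a$. Regard $a_t=p_tap_t$ as an element of the compressed algebra with the trace $\varphi_t=\varphi/t$, and let $a_1=a$. Set
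\[
h_t(z,\eta)=\tfrac12\varphi_t\log(|z-a_t|^2+\eta^2),\qquad z\in\C,\ \eta\ge0.
\]
The Brown measure of $a_t$ is $\m_t=\frac1{2\pi}\Delta h_t(\cdot,0)$. It is the limiting eigenvalue distribution of $X_N^{(k)}$ (Proposition \ref{macro}). Define
\begin{equation}\label{gv}
g_t(z)=\int_\C\frac{d\m_t(\lambda)}{z-\lambda},\qquad
v_t(z)=\lim_{\eta\downarrow0}\varphi_t\left(\frac{\eta}{|z-a_t|^2+\eta^2}\right),
\end{equation}
and
\begin{equation}\label{tau}
\tau_t=-\frac1{4\pi}\Delta\log\left(|g_t|^2+v_t^2\right).
\end{equation}
Theorem \ref{free} below shows that these definitions make sense. The distribution $\tau_t$ is supported in $\{|z|\le\|a\|\}$.

\begin{Thm}\label{main}
Under (A), for every $f\in C^2(\C)$,
\[
\int_\C f\,d\widehat\tau_N\longrightarrow\ip{\tau_t}{f}\qquad\text{in probability.}
\]
\end{Thm}

\begin{Rem}
\begin{enumerate}[\rm(i)]
\item If $a=a^*$, then $v_t=0$ off the real line, and \eqref{tau} is the relation \eqref{MK} between $\m_t$ and $\tau_t$.
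\item The theorem applies to the full matrix for any ensemble that is a proportional corner of a larger ensemble satisfying (A), such as the Ginibre, elliptic and truncated unitary ensembles.
\item In contrast to \cite{FH}, one cannot take $k=N$ in general. Conjugate by a Haar unitary the direct sum of $m$ cyclic shifts of size $\ell$. As $m\to\infty$, the function \eqref{w} below tends to $z^{\ell-1}/(z^\ell-1)$, so $\int|z|^2d\widehat\tau_N\to\ell$. If $\ell\to\infty$ slowly, the matrices converge in $*$-moments to a Haar unitary, while $\widehat\tau_N$ diverges.
\end{enumerate}
\end{Rem}

The next result identifies $\tau_t$ in a second way, and shows that the new term is always present outside the Hermitian case.

\begin{Thm}\label{free}
Let $a\in\mathcal A$ and $0<t<1$.
\begin{enumerate}[\rm(i)]
\item The limit in \eqref{gv} exists locally in measure, and $\log(|g_t|^2+v_t^2)\in L^2_\loc(\C)$.
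\item $\tau_t=\partial_t(t\m_t)$ in the sense of distributions.
\item $v_t=0$ almost everywhere if and only if $a=c_0+c_1x$ with $c_0,c_1\in\C$ and $x=x^*$.
\end{enumerate}
\end{Thm}
For self-adjoint $a$, part (ii) is a form of the equation for free convolution powers in \cite{ST}. Related Hamilton--Jacobi equations for non-Hermitian matrices appear in \cite{GNT}.

\begin{Exam}
Let $\sigma$ be the uniform probability measure on $\{|z|^2=t\}$. If $a$ is circular, then $g_t=\bar z/t$ and $v_t^2=(t-|z|^2)/t^2$ for $|z|^2<t$, so $\tau_t=\sigma$. Omitting $v_t$ would give $2\sigma-\delta_0$. If $X_N$ is a randomly rotated nilpotent Jordan block, then $a$ is a Haar unitary. The formula for $\m_t$ in \cite{PR} and part (ii) give
\[
\tau_t=\frac{\sigma}{1-t}-\frac{1_{\{|z|^2<t\}}}{\pi(1-|z|^2)^2}\,d^2z .
\]
\end{Exam}

The proof of Theorem \ref{main} goes through the function
\begin{equation}\label{w}
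w_N(z)=\frac{\det(z-X_N^{(k-1)})}{\det(z-X_N^{(k)})}=\big[(z-X_N^{(k)})^{-1}\big]_{kk}.
\end{equation}
In the Hermitian case it has a deterministic limit off the real line. Here it remains random, and $\widehat\tau_N$ concentrates because its values at different points become independent.

\begin{Thm}\label{student}
Assume (A). Let $\zeta_1,\zeta_2,\dots$ be independent with density $\pi^{-1}(1+|\zeta|^2)^{-2}$ on $\C$. For every $n$ and $\phi\in C_b(\C^n)$,
\[
\E\,\phi\big((w_N(z_j))_{j\le n}\big)\longrightarrow\E\,\phi\big((g_t(z_j)+v_t(z_j)\zeta_j)_{j\le n}\big)
\]
in $L^1_\loc(\C^n)$ as functions of $(z_1,\dots,z_n)$.
\end{Thm}

Bousseyroux, Bouchaud and Potters \cite{BBP} obtained the one-point law for the Ginibre ensemble and conjectured it for rotationally invariant ensembles with a well-behaved spectral density. They express its scale through eigenvector overlaps, whose density is predicted to be $v_t^2/\pi$; see \cite{BNST}. We do not prove that identification.

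Write $w_N=\ip e{Ge}$, where $G$ is the resolvent, and let $s=\|Ge\|^2/k$. We compare two conditional laws. Given $s$, the variable $w_N$ is asymptotically Gaussian with variance $s$. Given the direction of $Ge$, an exact change of variables yields the law of $s$; this step is in the spirit of Fyodorov's Kac--Rice method for eigenvectors \cite{Fyo}. Only the Student law is compatible with both descriptions. Its scale is found by comparing the change of variables at different values of $k$. No local law is needed.

Section \ref{sec2} collects facts on polynomials, random compressions and free compressions. Section \ref{sec3} proves Theorems \ref{free}, \ref{student} and \ref{main}, in this order. Appendix \ref{app} contains estimates for small singular values and determinants.

\section{Preliminaries}\label{sec2}

Inner products are antilinear in the first variable. We write $\|M\|_{(j)}$ for the Hilbert--Schmidt distance from $M$ to the matrices of rank at most $j$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability. Constants $c,C>0$ may depend on $K$, $t$ and a fixed disc containing $z$.

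\subsection{Polynomials of degree two}

\begin{Lem}\label{gauss}
Let $\gamma$ be a standard complex Gaussian vector, and let $P,\Pi$ be nonzero polynomials of degree at most two in $(\gamma,\bar\gamma)$. Under the Gaussian law weighted by $|\Pi|^2/\E|\Pi|^2$, the ratio $|P|/(\E|P|^2)^{1/2}$ lies in $[1/L,L]$ outside an event of probability $CL^{-1/4}$. Here $\E$ is the unweighted expectation.
\end{Lem}
\begin{proof}
Without the weight, the Carbery--Wright inequality \cite{CW} and Markov's inequality give the bound $CL^{-1/2}$. Now use Cauchy--Schwarz and the hypercontractive bound $\E|\Pi|^4\le C(\E|\Pi|^2)^2$.
\end{proof}

We apply this to $\|M\gamma\|^2$, whose $L^2$ norm is comparable to $\|M\|_\HS^2$, and to $\ip\gamma{M\gamma}$, for which
\[
\E|\ip\gamma{M\gamma}|^2=|\Tr M|^2+\|M\|_\HS^2 .
\]
We also use the following consequence of scaling and equivalence of norms. If a polynomial $D$ of degree at most two is nonnegative on an interval $I$, then
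\begin{equation}\label{remez}
D(b)\le C\left(1+\frac{\operatorname{dist}(b,I)}{|I|}\right)^2\frac1{|I|}\int_ID,\qquad b\in\R.
\end{equation}

\subsection{Random compressions}

For a matrix $B$ and a subspace $V\subset\C^N$ with orthogonal projection $P_V$, put
\[
B_V=P_VB|_V,\qquad G_V=B_V^{-1}P_V,\qquad Q_V=B-BG_VB .
\]
Both $Q_V$ and $Q_V^*$ vanish on $V$. Let $W\subset V$, and let $S$ be the compression of $Q_W$ to $V\ominus W$. The Schur complement formulas state that $\det B_V=\det B_W\det S$, that the compression of $G_V$ to $V\ominus W$ is $S^{-1}$, and that $Q_V-Q_W$ has rank at most $\dim(V\ominus W)$.

If $B_H$ has rank at least $m$, then $B_W$ is invertible for almost every $m$-dimensional $W\subset H$. Indeed, $\det(Z^*B_HZ)$ is then a nonzero polynomial in $(Z,\bar Z)$.

Let $\Xi_W$ be the wedge product of an orthonormal basis of $W$. We call a random subspace $W\subset H$ \emph{weighted} if its density with respect to the uniform law is proportional to $|\ip{\Xi_W}{M\Xi_W}|^2$ for some operator $M$ on $\bigwedge^mH$.

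\begin{Lem}\label{iso}
Let $B$ be invertible, let $H$ have codimension at most three, and let $W\subset H$ be weighted, of dimension $1\le m\le N-8$. For deterministic vectors $\xi,\xi'$,
\[
\PP\left[\,|\ip\xi{G_W\xi'}|\,\|Q_W\|_{(9)}>LN\|\xi\|\|\xi'\|\,\right]\le CL^{-c},
\]
with absolute constants.
\end{Lem}
\begin{proof}
By polarization we may assume that $\xi=\xi'$ is a unit vector in $H$. Put $W_0=W\cap\xi^\perp$ and $J=H\ominus(W_0\oplus\C\xi)$. Under the uniform law we can write $W=W_0\oplus\C x$ with $x=\chi\xi+\gamma$. Here, given $W_0$, the vector $\gamma$ is standard Gaussian in $J$, and $\chi^2$ is an independent Gamma$(m)$ variable. The norm $\|x\|$ is independent of $W$.

Weight this joint law by $\|x\|^4|\ip{\Xi_W}{M\Xi_W}|^2$. Then $W$ has the required law, and $\chi^2\le\|x\|^2$ has mean at most $N+2$. Given $(W_0,\chi)$, the weight is the squared modulus of a polynomial of degree at most two in $(\gamma,\bar\gamma)$. The Schur formula gives
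\[
\ip\xi{G_W\xi}=\chi^2/\ip x{Q_{W_0}x}.
\]
The Gaussian $L^2$ norm of the denominator is at least $\|P_JQ_{W_0}P_J\|_\HS$. Since $J$ has codimension at most four in $W_0^\perp$, the matrix $P_JQ_{W_0}P_J-Q_W$ has rank at most nine. Lemma \ref{gauss} completes the proof.
\end{proof}

\subsection{Free compressions}

For $q=(z,\eta)\in\C\times\R=\R^3$ put
\[
[q]=\begin{pmatrix}i\eta&z\\ \bar z&i\eta\end{pmatrix},\qquad
\ba_t=\begin{pmatrix}0&a_t\\ a_t^*&0\end{pmatrix},\qquad\ba=\ba_1 .
\]
The matrix $[q]$ is $|q|$ times a unitary. Let $\mathsf E$ denote the entrywise trace, and let $\mathcal G_t(Y)=\mathsf E(Y-\ba_t)^{-1}$ for $Y\in M_2(\C)$ with $\operatorname{Im}Y>0$. A direct calculation gives $\mathcal G_t([q])=[\nabla h_t(q)]^*$ for $\eta>0$.

Compression multiplies the joint free cumulants of order $n$ by $t^{n-1}$ \cite[Theorem 14.10]{NS}. The $M_2(\C)$-valued $R$-transforms \cite[Chapter 9]{MS} therefore satisfy $\mathsf R_t(Y)=\mathsf R_1(tY)$. Hence
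\[
\mathcal G_1\left(Y+\tfrac{1-t}t\mathcal G_t(Y)^{-1}\right)=t\,\mathcal G_t(Y)
\]
for $Y$ near a large multiple of $i$, and for all $\operatorname{Im}Y>0$ by analytic continuation. For $\eta>0$ define
\begin{equation}\label{omega}
\Omega=\frac{1-t}{t}\frac{\nabla h_t(q)}{|\nabla h_t(q)|^2},\qquad\omega=q+\Omega,\qquad r=|\Omega| .
\end{equation}
The identity then reads
\begin{equation}\label{sub}
\nabla h_1(\omega)=t\nabla h_t(q)=(1-t)\Omega/r^2 .
\end{equation}

We need two more standard facts. First, the functions $h_t(\cdot,\eta)$ are subharmonic \cite{HS}, and $L^1_\loc$ convergence of subharmonic functions implies $L^1_\loc$ convergence of their gradients \cite[Section 3.2]{Hor}. Thus $2\partial_zh_t(\cdot,\eta)\to g_t$ in $L^1_\loc$ as $\eta\downarrow0$. Second, if $\nu_z$ denotes the distribution of $|z-a|$, then $\sum_z\nu_z(\{0\})\le1$, because the eigenspaces of $a$ are linearly independent.

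\section{Proof of the main results}\label{sec3}

\subsection{Proof of Theorem \ref{free}}

Let $\cR=([\omega]-\ba)^{-1}$, and let $\|\cdot\|_2$ be the $L^2$ norm of the normalized trace. The quantity $\|\cR\|_2^2$ is the last coordinate of $\nabla h_1(\omega)$ divided by the last coordinate of $\omega$. So \eqref{sub} gives
\begin{equation}\label{R}
\mathsf E\cR=(1-t)[\Omega]^{-1},\qquad\|\cR\|_2^2\le(1-t)/r^2 .
\end{equation}

\begin{Lem}\label{stab}
\begin{enumerate}[\rm(a)]
\item We have $r\le(1+1/t)(|q|+\|a\|)$. If $\nu_z([0,\epsilon))\le\lambda^2(1-t)$ with $0<\lambda<1$, then $r\ge\epsilon(1-\lambda)(1-t)/2$.
\item Take two pairs $(t_j,q_j)$ with $|q_j|,r_j,1/r_j\le L$ and $\delta=\omega_2-\omega_1\ne0$. Put
\[
T_1=([q_1]-\ba)[\Omega_1]^{-1},\qquad T_2=[\delta][\Omega_2]^{-1}([q_2]-\ba)[\delta]^{-1}.
\]
Then $|\delta|\,\|T_1^*-T_2\|_2^2\le C_L(|t_1-t_2|+|q_1-q_2|)$.
\end{enumerate}
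\end{Lem}
\begin{proof}
(a) Let $Y=[\Omega]\cR=(1+T)^{-1}$, where $T=([q]-\ba)[\Omega]^{-1}$. Then $\mathsf EY=1-t$ and $\|Y\|_2^2\le1-t$. If $\|T\|<1$, then $t\le\|1-Y\|\le\|T\|/(1-\|T\|)$. This gives the upper bound.

Next, $Y([q]-\ba)=(1-Y)[\Omega]$ has $L^2$ norm at most $2r$. Split the trace of $Y$ with the spectral projection of $|[(z,0)]-\ba|$ for $[0,\epsilon)$. This yields $1-t\le\lambda(1-t)+2r/\epsilon$.

(b) Let $Y_j=(1+T_j)^{-1}$, so that $Y_1=[\Omega_1]\cR_1$ and $Y_2=[\delta]\cR_2[\Omega_2][\delta]^{-1}$. The identity $\cR_1[\delta]\cR_2=\cR_1-\cR_2$ and \eqref{R} give
\begin{align*}
\mathsf E(Y_1Y_2)&=[(1-t_1)\Omega_2-(1-t_2)\Omega_1][\delta]^{-1}\\
&=(1-t_1)+[(1-t_1)(q_1-q_2)+(t_2-t_1)\Omega_1][\delta]^{-1}.
\end{align*}
Since $\|Y_j\|_2^2\le1-t_j$, it follows that
\[
\|Y_1^*-Y_2\|_2^2\le|t_1-t_2|+2\big(|q_1-q_2|+r_1|t_1-t_2|\big)/|\delta| .
\]
Finally, $T_1^*-T_2=(1+T_1^*)(Y_2-Y_1^*)(1+T_2)$ and $|\delta|\le4L$.
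\end{proof}

\begin{Prop}\label{HJ}
If $z$ is not an eigenvalue of $a$, then $R_t(z)=\lim_{\eta\downarrow0}|\nabla h_t(z,\eta)|^2$ exists in $(0,\infty)$ and is continuous in $t\in(0,1)$. Moreover,
\[
\partial_t\big(t\,h_t(z,0)\big)=-\tfrac12\log R_t(z).
\]
\end{Prop}
\begin{proof}
By \eqref{sub}, $\omega$ is a critical point of $h_1-(1-t)\log|\cdot-q|$. Hence the two sides of
\begin{equation}\label{var}
t\,h_t(q)=h_1(\omega)-(1-t)\log r+t\log t+(1-t)\log(1-t)
\end{equation}
have the same gradient in $q$. Their difference tends to zero as $\eta\to\infty$, since then $\omega\sim q/t$. So \eqref{var} holds.

For large $\eta$, the moment expansion shows that $h_t(q)$ is smooth in $(t,q)$. Differentiating \eqref{var} in $t$ and integrating again gives
\begin{equation}\label{HJint}
t_2h_{t_2}(q)-t_1h_{t_1}(q)=-\int_{t_1}^{t_2}\log|\nabla h_t(q)|\,dt .
\end{equation}
Both sides are real analytic in $\eta$, so this holds for all $\eta>0$.

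Let $0<\eta\le1$, and let $t$ range over a compact subset of $(0,1)$. By Lemma \ref{stab}(a), $r$ is bounded above and away from zero. Jensen's inequality and \eqref{R} give $h_1(\omega)\ge\log r$, so $h_t(z,0)$ is finite by \eqref{var}.

Apply Lemma \ref{stab}(b) with $q_1=q_2=q$. We have $\|T_j\|_2=\|[q]-\ba\|_2/r_j$, $\|[q]-\ba\|_2\ge\|z-a\|_2>0$ and $|\delta|\ge|r_1-r_2|$. Therefore $|r_1-r_2|^3\le C_z|t_1-t_2|$. The integrands in \eqref{HJint} are thus bounded and equicontinuous in $t$, uniformly in $\eta$. Their integrals converge as $\eta\downarrow0$, so they converge locally uniformly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
{\bf (i), (ii).} We have $|\nabla h_t|^2=|2\partial_zh_t|^2+(\partial_\eta h_t)^2$. So Proposition \ref{HJ} shows that the limit $v_t$ exists locally in measure and that
\begin{equation}\label{Rgv}
R_t=|g_t|^2+v_t^2\quad\text{a.e.}
\end{equation}
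If $L\ge|z|+\|a\|+1$ and $\epsilon<L$, then $\nu_z([0,\epsilon))\log(L/\epsilon)\le\log L-h_1(z,0)$. Lemma \ref{stab}(a) with $\lambda=1/2$ now gives
\[
|\log R_t(z)|\le C(1+|h_1(z,0)|),
\]
locally uniformly in $(t,z)$. The right side is in $L^2_\loc$, which proves (i). By dominated convergence we may apply $\Delta/2\pi$ to Proposition \ref{HJ}, which proves (ii).

\smallskip\noindent{\bf (iii).} If $a$ has the stated form, then $a_t$ is normal with spectrum in a line, and $v_t=0$ off that line. Otherwise $a^*\notin\spn(1,a)$. Suppose that nevertheless $v_t=0$ a.e. Along some sequence $\eta\downarrow0$, for a.e.\ $z$, the vectors \eqref{omega} converge to the complex numbers
\[
\Omega(z)=\frac{1-t}{t\,g_t(z)},\qquad\omega(z)=z+\Omega(z).
\]
Let $\Sigma$ be the finite set where $\nu_z(\{0\})\ge1-t$. By Lemma \ref{stab}(a), $r^{\pm1}$ is locally bounded for $z\notin\Sigma$, uniformly in $\eta\le1$. In the limit, the upper left entry of $T_1^*-T_2$ is
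\[
(z_1-a)^*/\overline{\Omega(z_1)}-(z_2-a)/\Omega(z_2).
\]
Its $L^2$ norm is at least $\operatorname{dist}(a^*,\spn(1,a))/|\Omega(z_1)|$. By Lemma \ref{stab}(b), $\omega$ therefore extends to a locally Lipschitz map on $\C\setminus\Sigma$. Taking weak limits in \eqref{R}, we find that for every $z\notin\Sigma$ the operator $\omega(z)-a$ has an inverse in $L^2$, and
\begin{equation}\label{bdry}
\varphi\big((\omega(z)-a)^{-1}\big)=\frac{1-t}{\omega(z)-z},\qquad\|\Omega(z)(\omega(z)-a)^{-1}\|_2\le1 .
\end{equation}

The first identity shows that $\omega$ is injective, so it is a homeomorphism onto an open set. On that set, $\zeta\mapsto(\zeta-a)^{-1}$ is locally bounded in $L^2$, hence weakly continuous. The resolvent identity then shows that $\varphi(x(\zeta-a)^{-1})$ is holomorphic for each $x\in\mathcal A$. By \eqref{bdry}, the inverse of $\omega$, and so $\omega$ itself, is holomorphic. Removing the singularities in $\Sigma$ and applying Liouville's theorem, we see that $\Omega(z)(\omega(z)-a)^{-1}$ is constant. So is its inverse $1+(z-a)/\Omega(z)$. This forces $a$ to be a scalar, a contradiction.
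\end{proof}

\subsection{Proof of Theorem \ref{student}}\label{sec32}

The matrix $X_N$ has the law of $U^*X_NU$, where $U$ is an independent Haar unitary. We condition on $X_N$ and pass to subsequences along which (A) holds almost surely. By bounded convergence, it suffices to prove Theorems \ref{student} and \ref{main} for $X_N=U^*A_NU$, where $A_N$ is deterministic, $\|A_N\|\le K$, and $A_N\to a$ in $*$-moments. Both theorems are trivial for scalar $A_N$, so we exclude that case.

Call $z$ \emph{generic} if it is not an eigenvalue of $a$ or of any $A_N$. Only countably many points are not generic. Let $V$ be the span of the first $k$ columns of $U$, and let $e$ be the $k$th column. For generic $z$ put
\[
B=z-A_N,\qquad G=G_V,\qquad w=w_N(z)=\ip e{Ge},\qquad s=\|Ge\|^2/k .
\]
Since $\E[s\mid V]=\|G\|_\HS^2/k^2$, Lemma \ref{small} shows that $s=O_P(1)$.

\subsubsection*{A change of variables}

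Let $y=Ge/\|Ge\|$. Define $\alpha\in\C$, $\rho>0$, $b\in(0,1)$ and orthonormal vectors $y,u,x'$ by
\[
By=\alpha y+\sqrt\rho\,u,\qquad b=\|P_Vu\|^2,\qquad x:=\frac{P_Vu}{\sqrt b}=\sqrt b\,u+\sqrt{1-b}\,x' .
\]
Put $W=V\ominus\spn(y,x)$, which is orthogonal to $y,u,x'$. With $\theta=\|B_Vy\|^2=|\alpha|^2+\rho b$, we have
\begin{equation}\label{coord}
e=\frac{\alpha y+\sqrt{\rho b}\,x}{\sqrt\theta},\qquad y=\sqrt\theta\,Ge,\qquad w=\frac{\bar\alpha}\theta,\qquad s=\frac1{k\theta}.
\end{equation}
Define also
\[
\Lambda=\frac b{(1-b)\theta},\qquad F_k(b)=\Lambda^k(1-b)^{N-1}=\Big(\frac b\theta\Big)^k(1-b)^{N-k-1}.
\]
Let $\PP_0$ be the law under which $y$ is a uniform unit vector, $x'$ is a uniform unit vector in $\{y,u\}^\perp$, and $W$ is a uniform $(k-2)$-dimensional subspace of $\{y,u,x'\}^\perp$.

\begin{Lem}\label{palm}
The law of $(y,x',W,b)$ is
\[
C_{N,k}\,F_k(b)\,b^{-2}\,|\det B_V|^2\,d\PP_0\,db,\qquad C_{N,k}=\frac{(N-2)!}{(k-2)!\,(N-k-1)!}.
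\]
The function $D_k(y,b)=\E_0[\,|\det B_V|^2\mid y]$ is a polynomial of degree at most two in $b$.
\end{Lem}
\begin{proof}
Given $V$, the vector $y$ is the direction of a Gaussian vector with covariance $(B_V^*B_V)^{-1}$. Its density on the unit sphere of $V$ is therefore $|\det B_V|^2\theta^{-k}$. If $y$ were uniform in $V$, then $(y,x',W)$ would have the law $\PP_0$, and $b$ would be an independent Beta$(k-1,N-k)$ variable. This proves the formula.

Write $Q_{\xi\xi'}=\ip\xi{Q_W\xi'}$. Since $P_WBy=0$, we have $Q_Wy=By$, and so
\begin{equation}\label{S}
\det B_V=\det B_W\det S,\qquad S=\begin{pmatrix}\alpha&Q_{yx}\\ \sqrt{\rho b}&Q_{xx}\end{pmatrix}.
\end{equation}
Thus $\det S=c_1b+c_2\sqrt{b(1-b)}+c_3(1-b)$, with coefficients that do not depend on $b$. The symmetry $x'\mapsto-x'$ changes the sign of $c_2$ only, which gives the last claim.
\end{proof}

For fixed $y$, we regard $w$, $s$ and $\widehat R=\frac{N-k-1}k\Lambda$ as functions of $b$. Then
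\begin{equation}\label{slope}
\ell(b):=\frac{bF_k'(b)}{F_k(b)}=\frac{k|\alpha|^2}\theta-\frac{(N-k-1)b}{1-b}=\frac{|w|^2-\widehat R}s .
\end{equation}

\begin{Lem}\label{transport}
Let $0<\delta\le1/2$ and $M>0$. Consider the event that either $(1+\delta)b<1$ and $\ell\ge M$ on $[b,(1+\delta)b]$, or $\ell\le-M$ on $[(1-\delta)b,b]$. Its probability is at most $Ce^{-\delta M/3}$.
\end{Lem}
\begin{proof}
Let $I_b$ be the half of the relevant interval that is farther from $b$. On $I_b$ we have $F_k\ge e^{\delta M/3}F_k(b)$. By \eqref{remez} applied to $D_k(y,\cdot)$, the conditional density of $b$ given $y$ is at most $Ce^{-\delta M/3}$ times its average over $I_b$. Integrate over $b$ and use Fubini's theorem.
\end{proof}

\begin{Lem}\label{UI}
Let $\mathbb D$ be a disc. For large $N$, we have $\PP[|w|\le\epsilon]\le C\epsilon^c$ for all $\epsilon>0$ and all generic $z\in\mathbb D$. Moreover, $\E\int_{\mathbb D}\log^2|w_N(z)|\,d^2z\le C$.
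\end{Lem}
\begin{proof}
Write $e=\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian in $V$. Lemma \ref{gauss} gives $\PP[|w|\le\sqrt{\epsilon s}]\le C\epsilon^c$. It remains to treat the event $\{|w|\le\epsilon,\ s\le\epsilon\}$ for small $\epsilon$. On this event, throughout $[b/2,b]$, we have $|w|\le2\epsilon$, $s\le2\epsilon$ and
\[
\Lambda\ge\frac{\rho b/\theta}{\rho}\ge\frac{1-|\alpha||w|}{\|B\|^2}\ge c .
\]
So $\ell\le-c/\epsilon$ there, and Lemma \ref{transport} proves the first claim. This controls the negative part of $\log|w|$.

For the positive part, use
\begin{equation}\label{w2}
\E[\,|w|^2\mid V]\le|k^{-1}\Tr G|^2+k^{-2}\|G\|_\HS^2 .
\end{equation}
The function $k^{-1}\Tr G$ is the Cauchy transform of a probability measure, so it is bounded in $L^1(\mathbb D)$. On the event $\mathcal E$ of Lemma \ref{small}, the logarithm of the second term is controlled by \eqref{HSbound} and \eqref{cN}. Finally, $\log|w_N|$ has norm at most $CN$ in $L^4(\mathbb D)$. By Cauchy--Schwarz, the complement of $\mathcal E$ contributes at most $CN^2e^{-cN}$.
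\end{proof}

\subsubsection*{Comparison of different sizes}

In Lemma \ref{palm}, the integer $k$ appears as the exponent of $\Lambda$. This determines the limit of $\Lambda$.

\begin{Prop}\label{conj}
For every generic $z$, we have $\widehat R\to R_t(z)$ in probability.
\end{Prop}
\begin{proof}
Put $\Phi(t)=2t\,h_t(z,0)-t\log t-(1-t)\log(1-t)$. We claim that, uniformly in $y$ and $b$,
\begin{equation}\label{D}
C_{N,k}D_k(y,b)\le e^{N\Phi(t)+o(N)},\qquad C_{N,k}D_k(y,0)\ge|\alpha|^2e^{N\Phi(t)-o(N)} .
\end{equation}
Under $\PP_0$, given $y$, the space $V_0=\C x'\oplus W$ is uniform in $\{y,u\}^\perp$. For $b=0$ we have $\det B_V=\alpha\det B_{V_0}$. For any $b$, interlacing of singular values gives
\[
|\det B_V|^2\le C_\eta\det(B_{V_0}^*B_{V_0}+\eta^2),
\]
because both matrices contain $B_W$. Proposition \ref{macro} applies along any sequence $y=y_N$. Its first part gives the lower bound in \eqref{D}. Its second part, followed by $\eta\downarrow0$, gives the upper bound.

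Now take another sequence $k'$ with $k'/N\to t'\in(0,1)$. On $I_b=[(1-1/N)b,b]$, the function $F_{k'}(b')b'^{-2}$ is at least $c$ times its value at $b$. By \eqref{remez}, $D_{k'}(y,0)$ is at most $CN^2$ times the average of $D_{k'}(y,\cdot)$ over $I_b$. The law in Lemma \ref{palm} for $k'$ has mass one, so Fubini's theorem gives
\[
C_{N,k'}\,\E_0\int_0^1F_{k'}(b)\,b^{-2}D_{k'}(y,0)\,db\le CN^2 .
\]
Since $F_{k'}=F_k\Lambda^{k'-k}$, the bounds \eqref{D} for $k$ and $k'$ imply
\[
\E\big[\,|\alpha|^2\Lambda^{k'-k}\big]\le e^{N(\Phi(t)-\Phi(t'))+o(N)} .
\]
By Lemma \ref{UI}, $|\alpha|=|w|/(ks)\ge N^{-2}$ with probability tending to one. Markov's inequality therefore yields
\[
(t'-t)\log\Lambda\le\Phi(t)-\Phi(t')+o_P(1).
\]
Let $t'\to t$ from both sides. By Proposition \ref{HJ}, $\log\Lambda$ converges in probability to $-\Phi'(t)=\log R_t(z)+\log\frac t{1-t}$.
\end{proof}

\subsubsection*{Typical points}

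Two quantities will control the errors:
\[
\kappa_N(z)=k^{-2}\big(|\Tr G^2|^2+\|G^2\|_\HS^2\big)^{1/2},\qquad\Theta_N(z)=1+N/\|Q_V\|_{(11)} .
\]

\begin{Lem}\label{typical}
Every subsequence has a further subsequence along which, for a.e.\ $z$, the following hold in probability:
\begin{enumerate}[\rm(a)]
\item $k^{-1}\Tr G\to g_t(z)$ and $\kappa_N\to0$;
\item if $v_t(z)>0$, then $\Theta_N/\sqrt N\to0$ and $\kappa_N\Theta_N\to0$.
\end{enumerate}
\end{Lem}
\begin{proof}
It suffices to prove convergence in measure for $\PP\otimes d^2z$ on each disc. For the trace, this is Proposition \ref{macro}. The function $w_N$ is rational of degree at most $k$, so the area formula gives
\[
\int_\C\frac{|w_N'|^2}{(1+|w_N|^2)^2}\,d^2z\le\pi k .
\]
By Lemma \ref{UI}, $w_N'/\sqrt N$ is then bounded in measure. Since $w_N'=-\ip e{G^2e}$, Lemma \ref{gauss} shows that $\sqrt N\kappa_N$ is bounded in measure.

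For a.e.\ $z$ with $v_t(z)>0$ we have $\varphi_t(|z-a_t|^{-2})=\infty$. The singular value distribution of $B_V$ converges to that of $z-a_t$, so $\|G\|_{(11)}^2/N\to\infty$ in probability. On the event $\mathcal E$ of Lemma \ref{small}, both $B$ and $B^*$ are bounded below on $V$ by some $c_z>0$. Hence $\|Q_V\|_{(11)}\ge c_z^2\|G\|_{(11)}-C\sqrt N$, and $\Theta_N=o_P(\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{student}]
We work along a subsequence given by Lemma \ref{typical}. By bounded convergence, it suffices to prove convergence in law at distinct generic points where that lemma and \eqref{Rgv} hold. Fix such a point $z$, and write $g,v,R$ for $g_t(z),v_t(z),R_t(z)$. The variables $w$, $1/w$ and $s$ are tight, by \eqref{w2} and Lemma \ref{UI}. We identify every subsequential limit in law, keeping the same letters for the limit variables.

\medskip\noindent{\bf (i) Given $s$, the limit $w$ is complex Gaussian with mean $g$ and variance $s$.}
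Let $M=G/k$ and $e=\gamma/\|\gamma\|$. Up to $o_P(1)$, we may replace $w$ by $\ip\gamma{M\gamma}$ and $s$ by $\|M\gamma\|^2$. For a smooth compactly supported $\phi(w,s)$, Gaussian integration by parts given $V$ yields
\begin{equation}\label{stein}
\E_\gamma\big[(w-\Tr M)\phi-s\,\partial_{\bar w}\phi\big]
=\E_\gamma\big[\ip\gamma{M^2\gamma}\partial_w\phi+\ip{M\gamma}{M^2\gamma}\partial_s\phi\big].
\end{equation}
The right side is at most $C_\phi\kappa_N$ in modulus. With $g$ in place of $\Tr M$, the left side is bounded and tends to zero in probability. So in the limit, $\E[(w-g)\phi]=\E[s\,\partial_{\bar w}\phi]$.

The conditional law $\mu$ of $w$ given $s$ thus solves $s\,\partial_{\bar w}\mu=-(w-g)\mu$. For $s=0$ this means $\mu=\delta_g$. For $s>0$ it means that $e^{|w-g|^2/s}\mu$ is holomorphic and real, hence constant.

\medskip\noindent{\bf (ii) If $v>0$, then $s>0$ almost surely in the limit.}
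Fix $L,\delta_0>0$. At finite $N$, consider the event
\[
s\le\epsilon,\qquad|w|\le L,\qquad\big||w|^2-R\big|\ge\delta_0,\qquad|\widehat R-R|\le\delta_0/4 .
\]
On it, $b$ is bounded away from $1$, because $\Lambda\ge b/((1-b)\|B\|^2)$. Multiplying $b$ by a factor in $[1-\delta,1+\delta]$ then changes $w,s,\widehat R$ by factors $1+O(\delta)$. By \eqref{slope}, Lemma \ref{transport} applies with a small $\delta$ independent of $\epsilon$, and with slope $\delta_0/(4\epsilon)$. So the probability of the event tends to zero with $\epsilon$, uniformly in $N$.

By Proposition \ref{conj}, the limit therefore satisfies $|w|^2=R$ on $\{s=0\}$. But $w=g$ there by (i), and $R=|g|^2+v^2$.

\medskip\noindent{\bf (iii) If $v=0$, then $w=g$ in the limit.}
The variable $\beta=w/s=k\bar\alpha$ depends only on $y$. When $\beta$ and $s^{\pm1}$ are bounded, the identity
\[
\rho=\rho b+(1-|\alpha|^2/\theta)/\Lambda
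\]
and Proposition \ref{conj} show that $\rho=\rho_*+o_P(1)$, where $\rho_*=(1-t)/(tR)$. We may thus restrict to the $y$-measurable event $|\rho-\rho_*|\le\delta_N$, with $\delta_N\to0$ slowly. Substitute $\rho b=1/(ks)-|\beta|^2/k^2$. Uniformly for $(\beta,s)$ in compact subsets of $\C\times(0,\infty)$,
\begin{align}
F_k(b)\,b^{-2}\left|\frac{db}{ds}\right|&=c_N(y)\Big(1-\frac{|\beta|^2s}k\Big)^{k-2}(1-b)^{N-k-1}\notag\\
&=c_N(y)\,e^{-|\beta|^2s-R/s}(1+o(1)).\label{GIG}
\end{align}
The remaining factor $D_k(y,b)$ is a polynomial of degree at most two in $1/s$.

Let $\psi\in C_c(\C)$ and $\chi\in C_c(0,\infty)$, and put
\[
\Psi=\psi(\beta)\,\chi(s)\,e^{|\beta|^2s+R/s}.
\]
If $\int\chi(s)s^{-j}ds=0$ for $j=0,1,2$, then conditioning on $y$ and using \eqref{GIG} shows that $\E\Psi\to0$. On the other hand, by (i), the limit of $\beta$ given $s>0$ has density $\frac s\pi e^{-s|\beta-g/s|^2}$. So in the limit,
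\begin{equation}\label{compat}
\E\Psi=\frac1\pi\int_\C\psi(\beta)e^{2\operatorname{Re}(\beta\bar g)}\,d^2\beta\;\cdot\;\E\big[\chi(s)\,s\,e^{v^2/s}\big].
\end{equation}
It follows that the law of $s$ on $(0,\infty)$ has a density
\[
s^{-1}e^{-v^2/s}(c_0+c_1s^{-1}+c_2s^{-2}).
\]
For $v=0$ this is integrable at zero only if it vanishes. Hence $s=0$ and $w=g$.

\medskip
It remains to treat points with $v_t>0$. Let $z,z_1,\dots,z_n$ be distinct such points. Put $G_j=G_V(z_j)$, $w_j=w_N(z_j)$ and $\mathbf w=(w_1,\dots,w_n)$. Let $\mathcal F=\sigma(y,x',W)$. By (ii) and \eqref{coord}, the variables $N|\alpha|$, $Nb$, $N\theta$, $\rho$ and their reciprocals are $O_P(1)$.

By Lemma \ref{palm}, the subspace $W$ is weighted given $(y,x',b)$. Also $\|Q_W\|_{(9)}\ge\|Q_V\|_{(11)}$. Lemma \ref{iso} therefore gives, at each point $z'\in\{z,z_1,\dots,z_n\}$,
\begin{equation}\label{mbound}
\mathsf m(z'):=\max_{\xi,\xi'\in\{y,u,x'\}}|\ip\xi{Q_W(z')\xi'}|=O_P(\Theta_N(z'))=o_P(\sqrt N).
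\end{equation}

\medskip\noindent{\bf (iv) The other points.}
Put $\delta=z_j-z$ and $q_j=\ip{x'}{Q_W(z_j)x'}$, which is $\mathcal F$-measurable. We still have $P_W(B+\delta)y=0$. So by \eqref{mbound}, the Schur complement at $z_j$ and the vector $e$ are, in the basis $(y,x)$,
\[
S_j=\begin{pmatrix}\alpha+\delta&o_P(\sqrt N)\\ \sqrt{\rho b}&q_j+o_P(1)\end{pmatrix},\qquad
e=\begin{pmatrix}O_P(N^{-1/2})\\ 1+o_P(1)\end{pmatrix},
\]
with $q_j=o_P(\sqrt N)$. Hence
\[
\det S_j=\delta q_j+o_P(1),\qquad(\det S_j)\,S_j^{-1}e=\begin{pmatrix}o_P(\sqrt N)\\ \delta+o_P(1)\end{pmatrix}.
\]
In particular, $w_j\det S_j=\delta+o_P(1)$. Since $w_j^{\pm1}$ is tight, we obtain
\begin{equation}\label{dec}
w_j=1/q_j+o_P(1),\qquad\ip{Ge}{G_je}=\theta^{-1/2}\ip y{G_je}=o_P(N).
\end{equation}

Now let $\phi$ in \eqref{stein} depend also on $\mathbf w$, and put $M_j=G_j/k$. The new terms contain $\ip\gamma{M_jM\gamma}$ and $\ip\gamma{M_j^*M\gamma}$. The first is $o_P(1)$ by the resolvent identity, and the second by \eqref{dec}. By Lemma \ref{gauss}, their $L^2$ norms given $V$ are also $o_P(1)$. So the conclusion of (i) holds conditionally on $(s,\mathbf w)$.

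\medskip\noindent{\bf (v) The law of $s$.}
When $|\alpha|$ and $b$ are $O(1/N)$, formula \eqref{S} gives
\begin{equation}\label{detS}
\det S=-\sqrt{\rho b}\,Q_{yx'}+O(\mathsf m(z)/N).
\end{equation}
We show that the first term dominates. The Schur formula gives $\ip x{Gy}=-\sqrt{\rho b}/\det S$. Substituting $\sqrt{\rho b}\,x=\sqrt\theta\,e-\alpha y$ and $y=\sqrt\theta\,Ge$, we get
\[
\frac{\rho b}{|\det S|}\le\theta\,|\ip e{G^2e}|+|\alpha|\sqrt\theta\,\|G^2e\|=O_P(\kappa_N).
\]
By \eqref{mbound}, the ratio of the error in \eqref{detS} to $\det S$ is $O_P(\kappa_N\Theta_N)=o_P(1)$. So for $\delta_N\to0$ slowly, the $\mathcal F$-measurable event
\[
\mathsf m(z)\le\delta_N\sqrt N\,|Q_{yx'}|,\qquad|\rho-\rho_*|\le\delta_N
\]
has probability tending to one. On this event, $|\det S|^2=(1+o(1))|Q_{yx'}|^2/(ks)$ as a function of $s$, uniformly for $(\beta,s)$ in compact sets. By Lemma \ref{palm} and \eqref{GIG}, the conditional density of $s$ given $\mathcal F$ on such sets is an $\mathcal F$-measurable multiple of
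\[
s^{-1}e^{-|\beta|^2s-R/s}(1+o(1)).
\]

Let $f\in C_c(\C^n)$, and take $\Psi$ as in (iii), assuming now only that $\int\chi(s)s^{-1}ds=0$. By \eqref{dec}, $f(\mathbf w)$ is $\mathcal F$-measurable up to $o_P(1)$. Hence $\E[\Psi f(\mathbf w)]\to0$. By (iv), the calculation \eqref{compat} remains valid with the factor $f(\mathbf w)$, and gives
\[
\E\big[\chi(s)\,s\,e^{v^2/s}f(\mathbf w)\big]=0
\]
in the limit. Together with (ii), this shows that $s$ is independent of $\mathbf w$ and has density $v^2s^{-2}e^{-v^2/s}$. Consequently $w$ is independent of $\mathbf w$, with density
\[
\int_0^\infty\frac{e^{-|w-g|^2/s}}{\pi s}\,\frac{v^2e^{-v^2/s}}{s^2}\,ds=\frac{v^2}{\pi(v^2+|w-g|^2)^2}.
\]
This is the law of $g+v\zeta_1$. Induction on the number of points finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We keep the reduction of Section \ref{sec32}. Both $\widehat\tau_N$ and $\tau_t$ are supported in $\{|z|\le K\}$, so we may assume that $f$ has compact support. By \eqref{w},
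\[
\int f\,d\widehat\tau_N=-\frac1{2\pi}\int\Delta f(z)\log|w_N(z)|\,d^2z .
\]
Let $L_M(w)=\max(-M,\min(\log|w|,M))$. Theorem \ref{student} for $n=1,2$ shows that
\[
\int\Delta f\;L_M(w_N)\,d^2z\longrightarrow\int\Delta f\;\E L_M(g_t+v_t\zeta_1)\,d^2z\qquad\text{in }L^2(\PP).
\]
By Lemma \ref{UI}, replacing $L_M$ by $\log|\cdot|$ changes the left side by at most $C_f/M$ in $L^1(\PP)$. By Fatou's lemma, the same is true of the right side. Finally,
\[
\E\log|g+v\zeta_1|=\tfrac12\log(|g|^2+v^2),
\]
since the two sides have the same Laplacian in $g$ and their difference vanishes at infinity. Letting $N\to\infty$ and then $M\to\infty$ proves the theorem.\qed

\appendix
\section{Appendix}\label{app}

The estimates below follow the usual Hermitization scheme. Lemma \ref{small} adapts arguments of Sankar, Spielman and Teng \cite{SST} and of Tao and Vu \cite{TV}. Its reduction to a quadratic form in a Schur complement also appears in \cite{Shah}.

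Let $A_N$, $B$ and $V$ be as in Section \ref{sec32}. Let $d_N(z)$ be the $\lceil(N+k)/2\rceil$th largest singular value of $B$. If $z$ is not an eigenvalue of $a$, then $\liminf d_N(z)>0$. On a disc $\mathbb D$ we have $|\log d_N|\le C(1+N^{-1}|\log|\det B||)$, and hence
\begin{equation}\label{cN}
\int_{\mathbb D}\log^2d_N(z)\,d^2z\le C .
\end{equation}
Write $\sigma_1\le\sigma_2\le\cdots$ for singular values in increasing order.

\begin{Lem}\label{small}
Suppose that $d_N=d_N(z)>0$. There is an event $\mathcal E$ with $\PP[\mathcal E^c]\le Ce^{-cN}$ on which $B$ and $B^*$ are bounded below by $c\,d_N$ on $V$, and
\begin{gather}
\PP\big[\mathcal E,\ \|G_V\|_\HS\ge LN/d_N\big]\le CL^{-c},\label{HSbound}\\
\E\big[1_{\mathcal E}\,\sigma_{2j}(B_V)^{-2}\big]\le\frac{CN^2}{j^2d_N^2},\qquad2\le j\le k/2 .\label{inter}
\end{gather}
\end{Lem}
\begin{proof}
Realize $V$ as the range of an $N\times k$ standard Gaussian matrix $Z$, and put $Y=Z^*BZ$. Let $\mathcal E$ be the event
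\[
\|Z\|\le3\sqrt N,\qquad\sigma_1(BZ)\ge c\,d_N\sqrt N,\qquad\sigma_1(B^*Z)\ge c\,d_N\sqrt N .
\]
The standard bounds for Gaussian matrices of sizes $N\times k$ and $\lceil(N+k)/2\rceil\times k$ give the probability estimate.

Let $\gamma$ be the first column of $Z$, let $V'$ be the span of the others, and let $e_1$ be the first basis vector of $\C^k$. Then
\[
BZY^{-1}e_1=Q_{V'}\gamma/\ip\gamma{Q_{V'}\gamma}.
\]
By Lemma \ref{gauss}, this vector has norm at most $L$ outside an event of probability $CL^{-c}$. On $\mathcal E$ it follows that $\|Y^{-1}e_1\|\le CL/(d_N\sqrt N)$. By unitary invariance, $e_1$ may be replaced by an independent uniform unit vector. A second use of Lemma \ref{gauss} gives $\|Y^{-1}\|_\HS\le CL^2/d_N$, with an exceptional probability of the same form. Since $G_V=ZY^{-1}Z^*$, this proves \eqref{HSbound}.

Let $Y_j$ consist of the first $k-j$ columns of $Y$. Then $\Tr(Y_j^*Y_j)^{-1}=\sum_i\delta_i^{-2}$, where $\delta_i$ is the distance from its $i$th column to the span of its other columns. Delete the $i$th row, which does not increase $\delta_i$, and condition on the matrix $Z'$ obtained by removing the $i$th column of $Z$. The $i$th column is now Gaussian with covariance $Z'^*BB^*Z'$. The other columns are fixed and span a subspace of codimension at least $j$. Since $\sigma_1(B^*Z')\ge\sigma_1(B^*Z)$, we get $\E[1_{\mathcal E}\delta_i^{-2}]\le C/((j-1)Nd_N^2)$. By interlacing,
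\[
\sigma_{2j}(Y)^{-2}\le\sigma_j(Y_j)^{-2}\le j^{-1}\Tr(Y_j^*Y_j)^{-1}.
\]
Finally, $\sigma_{2j}(B_V)\ge\sigma_{2j}(Y)/(9N)$ on $\mathcal E$, which proves \eqref{inter}.
\end{proof}

\begin{Prop}\label{macro}
If $z$ is not an eigenvalue of $a$, then
\begin{enumerate}[\rm(i)]
\item $k^{-1}\log|\det B_V|\to h_t(z,0)$ in probability;
\item $(2k)^{-1}\log\E\det(B_V^*B_V+\eta^2)\to h_t(z,\eta)$ for every $\eta>0$.
\end{enumerate}
The same holds if $V$ is uniform of dimension $k-1$ in any deterministic subspace $H_N$ of codimension two. Moreover, in probability, the empirical eigenvalue distribution of $X_N^{(k)}$ converges weakly to $\m_t$, and $k^{-1}\Tr G_V\to g_t$ in $L^1_\loc(\C)$.
\end{Prop}
\begin{proof}
By asymptotic freeness \cite[Chapter 4]{MS}, the singular value distribution of $B_V$ converges in probability to the distribution of $|z-a_t|$. By Lemma \ref{small} and Jensen's inequality, for small $\delta$,
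\[
\limsup_{N\to\infty}\E\Big[1_{\mathcal E}\,\frac1N\sum_{j\le\delta N}|\log\sigma_j(B_V)|\Big]\le C_z\,\delta\log\frac1\delta .
\]
This proves (i).

The function $\Gamma(U)=\log\det(B_V^*B_V+\eta^2)$ is $C_\eta\sqrt N$-Lipschitz for the Hilbert--Schmidt norm. Concentration on the unitary group \cite{MM} gives $\PP[\Gamma-\E\Gamma\ge x]\le e^{-c_\eta x^2}$. Hence $\log\E e^\Gamma=\E\Gamma+O_\eta(1)$, which proves (ii). The compression of $A_N$ to $H_N$ has the same limit $a$, so both arguments apply to it.

The subharmonic functions in (i) are uniformly bounded in $L^2_\loc$. They therefore converge in $L^1_\loc$ in probability. Taking Laplacians and gradients gives the last assertion.
\end{proof}

\end{document}
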